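\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf The Brockett decentralized stabilization problem\\ with positive gains is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A minimum-phase linear system is stabilized by large positive time-varying diagonal gains if its matrix product $CB$ is a Hurwitz H-matrix. This paper shows that the exact condition on $CB$ cannot be tested by any algorithm. For every sufficiently large fixed number of scalar stations, two properties of a nonsingular rational matrix $CB$ are undecidable: that each minimum-phase plant with this product is stabilized by some positive gain, and that each is stabilized by all sufficiently large gains with a prescribed bound on their ratios. This holds even if all diagonal entries of $CB$ equal $-1$. We also give a class on which the first property has a simple test. If $CB$ is irreducible and two stations satisfy one explicit inequality, the property holds exactly when some diagonal entry is negative. In that case positive periodic gains give every controllable and observable plant with this product an arbitrary decay rate, with no minimum-phase assumption.
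\end{abstract}

\section{Introduction}
Brockett \cite{brockett} asked for conditions on constant matrices $A,B_i,C_i$ under which suitable time-dependent gains $K_i(t)$ make
\begin{align}
\dot x(t)=Ax(t)+\sum_i B_iK_i(t)C_ix(t)
\end{align}
asymptotically stable. Sun \cite{sun} gave a sufficient condition for scalar stations and positive gains: the plant is minimum phase and $CB$ is a Hurwitz H-matrix. Under this condition all sufficiently large gains are stabilizing.

One would like to replace the H-matrix condition by a necessary and sufficient condition that can still be checked from the entries of $CB$. We prove that there is no such condition once the number of stations is large enough.

\subsection{Background and relevant literature}
Periodic solutions of Brockett's problem for particular classes of systems are given in \cite{leonov,moreau,allwright}. The high-gain approach goes back to \cite{byrnes}: a large common scalar gain stabilizes a minimum-phase plant when $CB$ is Hurwitz. This fails when each station has its own gain, which led to the H-matrix conditions of \cite{sunadaptive,sun}.

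For constant positive diagonal gains $K$ there are two classical questions about a matrix $M$. The first is whether $MK$ is Hurwitz for \emph{some} $K$. Fisher and Fuller \cite{fisher} gave a sufficient condition, and the necessary condition $\det(-M)>0$ underlies Niederlinski's pairing test \cite{niederlinski}. The second is whether $MK$ is Hurwitz for \emph{all} $K$. This is D-stability \cite{arrow}; see \cite{casasanta} for a recent characterization of its robust form. Both questions are decidable by quantifier elimination. So is static output feedback stabilization, although it was recently shown to be NP-hard \cite{lofberg,ahmadi}.

Time-varying diagonal gains are closely related to asynchronous iterations \cite{chazan}. Kozyakin \cite{kozyakin} showed that absolute stability of discrete-time desynchronized systems has no semialgebraic criterion. Blondel and Tsitsiklis \cite{bt} used probabilistic automata to show that boundedness of all products of two general matrices is undecidable. These are the closest earlier negative results known to us.

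\subsection{Solutions proposed in this paper}
We consider minimum-phase plants with nonsingular $CB$ and positive diagonal gains, and ask the time-varying versions of the two classical questions. In the version concerning all gains, the ratios of the gains are subject to an arbitrary but fixed bound.

The main result, Theorem~\ref{thm:main}, states that both versions are undecidable for every sufficiently large fixed number of stations. The difficulty is that the stations can act in any order, while a computation needs a definite order. We construct a linear network carrying an oscillation that keeps its amplitude only if the stations act in rounds. The rounds simulate an automaton, and the amplitude can grow without bound exactly when the automaton accepts a word.

Theorem~\ref{thm:pair} is a positive counterpart. It solves the existence question for irreducible $CB$ containing two strongly and oppositely coupled stations. It also shows that Niederlinski's determinant condition is not necessary for time-varying gains.

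Section~\ref{sec:form} formulates the problem and Section~\ref{sec:prelim} collects supporting results. The two theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:disc} compares them with other results, and Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:form}
Consider a plant with state $x\in\R^n$ and $m$ scalar stations,
\begin{align}\label{eq:plant}
\dot x=Ax+Bu,\quad y=Cx,\quad u=K(t)y .
\end{align}
The columns of $B$ are $B_i$ and the rows of $C$ are $C_i$. A \emph{gain} is a matrix function $K(t)=\mathrm{diag}(k_i(t))$ whose entries are nonnegative, measurable and locally bounded. Except in Lemmas~\ref{lem:pulse} and \ref{lem:irr} and Theorem~\ref{thm:pair}, we make the assumption used in \cite{sun}.

\begin{assumption}
The matrix $M=(m_{ij})=CB$ is nonsingular.
\end{assumption}

In suitable coordinates $(z,y)$ the plant then reads \cite{isidori}
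\begin{align}\label{eq:normal}
\dot z=A_{11}z+A_{12}y,\quad \dot y=A_{21}z+A_{22}y+Mu .
\end{align}
It is \emph{minimum phase} if $A_{11}$ is Hurwitz or $n=m$. The simplest such plant is $(A,B,C)=(0,M,I)$, with closed loop
\begin{align}\label{eq:fast}
\dot y=MK(t)y .
\end{align}

\begin{definition}
Let $M\in\R^{m\times m}$ be nonsingular.
\begin{itemize}
\item $M\in\mathcal S_m$ (``some gain'') if, for every minimum-phase plant with $CB=M$ and every $\bar k>0$, some smooth periodic gain with $k_i(t)\ge\bar k$ makes \eqref{eq:plant} exponentially stable.
\item $M\in\mathcal A_m$ (``all gains'') if, for every minimum-phase plant with $CB=M$ and every $c\ge1$, there is $\bar k>0$ such that \eqref{eq:plant} is exponentially stable for every gain satisfying
\begin{align}\label{eq:ratio}
\bar k\le k_i(t)\le c\,k_j(t)\quad\text{for all } i,j,t .
\end{align}
\end{itemize}
\end{definition}

\begin{remark}
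By \cite[Theorem 3]{sun}, Hurwitz H-matrices belong to $\mathcal A_m$, and clearly $\mathcal A_m\subset\mathcal S_m$. Proposition~\ref{prop:S} shows that smoothness, periodicity and the lower bound $\bar k$ can be dropped from the definition of $\mathcal S_m$ without changing the class.
\end{remark}

\begin{problem}
Given $M$, decide whether $M\in\mathcal S_m$ and whether $M\in\mathcal A_m$.
\end{problem}

\section{Preliminaries and supporting results}\label{sec:prelim}
\subsection{Notations}
The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, $\rho$ the spectral radius, and $\one$ a vector of ones. The matrix $E_i$ has a one in position $(i,i)$ and zeros elsewhere. Vector inequalities are componentwise. A nonnegative matrix is stochastic if its rows sum to one.

\subsection{Special matrices}
\begin{itemize}
\item $M$ is an \textbf{H-matrix} if $MD$ is strictly row-diagonally dominant for some positive diagonal $D$.
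\item $M$ is \textbf{irreducible} if the directed graph of its nonzero entries is strongly connected.
\item A number $s$ is \textbf{admissible} for station $i$ if $s\ge0$ and $1+sm_{ii}\ge0$. For such $s$, the matrix $R_i(s)=I+sE_iM$ is a \textbf{relaxation step}. We write $\mathcal G(M)$ for the set of finite products of relaxation steps.
\item If $M=N-I$ and $N$ has zero diagonal, we call $R_i=R_i(1)$ the \textbf{firing} of coordinate $i$. It is the Gauss--Seidel update $\zeta_i\leftarrow(N\zeta)_i$. The other steps are then convex combinations of $I$ and $R_i$.
\end{itemize}

Both $X=E_iM$ and $X=B_iC_i$ satisfy $X^2=m_{ii}X$. Hence
\begin{align}\label{eq:exp}
e^{tX}=I+s(t)X,\qquad s(t)=\int_0^te^{m_{ii}\tau}\,d\tau ,
\end{align}
and the values $s(t)$, $t\ge0$, form a dense subset of the admissible numbers.

\subsection{Relaxation steps and time-varying gains}
Fix a plant and $\bar k>0$, and put $\bar A=A+\bar kBC$. Let $\mathcal T$ be the semigroup generated by the matrices $e^{t\bar A}$, $t\ge0$, and $I+sB_iC_i$, $s$ admissible. It is path connected, since all parameters in a product can be shrunk to zero.

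\begin{lemma}\label{lem:pulse}
Let $\Phi\in\mathcal T$ be a product whose factors $e^{t\bar A}$ have total duration $T>0$. Then $\Phi$ is a limit of monodromy matrices of \eqref{eq:plant} for smooth $T$-periodic gains with $k_i(t)\ge\bar k$.
\end{lemma}
\begin{proof}
Start from $K=\bar kI$ and add to $k_i$ a smooth nonnegative pulse of area $t$. As its width tends to zero, the transition matrix across the pulse tends to $e^{tB_iC_i}$. Place disjoint pulses in the order of the factors and use \eqref{eq:exp}.
\end{proof}

The substitution $y=M\zeta$ turns \eqref{eq:fast} into
\begin{align}\label{eq:row}
\dot\zeta=K(t)M\zeta .
\end{align}
Every transition matrix of \eqref{eq:row} lies in the closure of $\mathcal G(M)$. To see this, approximate $K$ in $L^1$ by piecewise constant gains, and apply the Lie--Trotter formula and \eqref{eq:exp}.

\begin{proposition}\label{prop:S}
For nonsingular $M$ the following are equivalent: (a) $M\in\mathcal S_m$; (b) some gain makes \eqref{eq:fast} asymptotically stable; (c) $\rho(W)<1$ for some $W\in\mathcal G(M)$.
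\end{proposition}
\begin{proof}
Clearly (a) implies (b). Under (b) some transition matrix of \eqref{eq:row} has norm less than one, which gives (c).

Assume (c), and take a minimum-phase plant in the form \eqref{eq:normal}. Then $\mathcal T$ contains $\mathrm{diag}(I,MW^jM^{-1})e^{\tau\bar A}$. As $j\to\infty$ this tends to $\mathrm{diag}(I,0)e^{\tau\bar A}$. The nonzero eigenvalues of the limit are those of its upper left block $I+\tau A_{11}+O(\tau^2)$, so they lie in the open unit disc for small $\tau>0$. Lemma~\ref{lem:pulse} gives (a).
\end{proof}

\begin{proposition}\label{prop:A}
Let $M$ be nonsingular with all $m_{ii}=-1$.
\begin{enumerate}
\item If the set of products of firings is bounded and has $0$ in its closure, then $M\in\mathcal A_m$.
\item If $\rho(W)>1$ for some $W\in\mathcal G(M)$, then $M\notin\mathcal A_m$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Let $\|\zeta\|_*$ be the supremum of $\|W\zeta\|$ over all products $W$ of firings, including $I$. In this norm each firing is nonexpansive, and some product $W_0$, of length $j$ say, has norm at most $1/2$.

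We have $KM=\sum_ik_i(R_i-I)$. By the Peano--Baker series, each transition matrix of \eqref{eq:row} is a convex combination of products of firings, in which $R_{i_j}\cdots R_{i_1}$ has weight
\[
e^{-\int\sum_ik_i}\int_{t_1<\dots<t_j}k_{i_1}(t_1)\cdots k_{i_j}(t_j)\,dt .
\]
If $1\le k_i\le c$ on an interval of unit length, the weight of $W_0$ is at least $e^{-mc}/j!$, so the transition matrix is a uniform contraction. Rescale time by $\min_ik_i(t)$. Under \eqref{eq:ratio} the transition matrix $\Psi$ of \eqref{eq:fast} then satisfies $\|\Psi(t,s)\|\le\Gamma e^{-\gamma\bar k(t-s)}$, where $\Gamma,\gamma>0$ depend only on $M$ and $c$.

Now let $\|e^{A_{11}t}\|\le\Gamma_1e^{-2\beta t}$ with $\beta>0$. Let $Z$ and $Y$ be the suprema of $e^{\beta t}\|z(t)\|$ and $e^{\beta t}\|y(t)\|$ on $[0,T]$. For $\gamma\bar k>\beta$, variation of constants in \eqref{eq:normal} gives
\begin{align*}
Z&\le\Gamma_1\|z(0)\|+\Gamma_1\|A_{12}\|Y/\beta,\\
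Y&\le\Gamma\|y(0)\|+\Gamma\,\frac{\|A_{21}\|Z+\|A_{22}\|Y}{\gamma\bar k-\beta}.
\end{align*}
For large $\bar k$ this bounds $Z$ and $Y$ by a multiple of the initial norm, independently of $T$.

2) For small $\tau>0$ the matrix $MWM^{-1}e^{\tau M}$ has spectral radius greater than one. By Lemma~\ref{lem:pulse}, \eqref{eq:fast} is unstable for some smooth periodic $K(t)\ge I$. The gains $\sigma K(\sigma t)$, $\sigma\to\infty$, are destabilizing and arbitrarily large, and they have a common bound on their ratios.
\end{proof}

\subsection{Exterior powers}
The following standard argument is needed only for Theorem~\ref{thm:pair}.

\begin{lemma}\label{lem:irr}
Let $(A,B,C)$ be controllable and observable, and let $M$ be irreducible with a nonzero diagonal entry. Then $\mathcal T$ acts irreducibly on every exterior power $\wedge^r\R^n$.
\end{lemma}
\begin{proof}
Let $\mathfrak g$ be the Lie algebra generated by $A$ and the $B_iC_i$. Let $\mathcal V\ne0$ be a $\mathfrak g$-invariant subspace of $\R^n$. By observability $C_j\mathcal V\neq0$ for some $j$, so $B_j\in\mathcal V$. By irreducibility of $M$ all $B_i$ lie in $\mathcal V$, and controllability gives $\mathcal V=\R^n$.

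The algebra $\mathfrak g$ contains a projection $bc$ of rank one, with $cb=1$. Decompose $\mathfrak g$ into the eigenspaces of $\mathrm{ad}(bc)$ for the eigenvalues $-1,0,1$. The first is $\{uc:u\in\mathcal U\}$ for a subspace $\mathcal U\subset\ker c$. The second preserves $\R b$ and $\mathcal U$, and the third maps $\R^n$ into $\R b$. Thus $\R b\oplus\mathcal U$ is invariant, and $\mathcal U=\ker c$. Dually, $bw\in\mathfrak g$ for every row $w$ with $wb=0$. Since $[uc,bw]=uw-(wu)bc$, we get $\mathfrak g=\mathfrak{gl}_n(\R)$.

By differentiation, a $\mathcal T$-invariant subspace of $\wedge^r\R^n$ is invariant under $\mathfrak{gl}_n(\R)$, which acts irreducibly.
\end{proof}

\subsection{An undecidable problem}
For a word $w=w_1\cdots w_k$ over $\{0,1\}$, possibly empty, write $F_w=F_{w_k}\cdots F_{w_1}$.

\begin{theorem}[\cite{bc}; see also \cite{rote}]\label{thm:pfa}
There is an integer $q$ for which the following problem is undecidable. Given $F_0,F_1\in\mathbb Q^{q\times q}$ and $\pi,f\in\mathbb Q^q$, is there a word $w$ with $f^TF_w\pi>0$?
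\end{theorem}

This is the strict cut-point emptiness problem for probabilistic automata with two letters and a fixed number of states. The cut-point has been subtracted from every entry of $f$. We call an instance \emph{accepting} if such a word exists, and \emph{rejecting} otherwise.

\section{Main result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $q$ be as in Theorem~\ref{thm:pfa}, and fix $m\ge60q+184$. For nonsingular matrices $M\in\mathbb Q^{m\times m}$ with all diagonal entries equal to $-1$, membership in $\mathcal S_m$ is undecidable, and so is membership in $\mathcal A_m$.
\end{theorem}

We first construct a network from an instance $(F_0,F_1,\pi,f)$. We study it under orderly firing and then under arbitrary firing. The theorem is deduced in Section~\ref{sec:proof}.

\subsection{The network}
Fix the rational constants
\begin{align*}
&d=20(q+3),\qquad \theta=1/(4d),\\
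&c_k=\tfrac12(\theta/2)^{5-k}\quad(0\le k\le5),\\
&\kappa=\theta c_0/2,\qquad \eta=\kappa/8,\qquad \mu=\eta\theta/4 .
\end{align*}

Extend $\R^q$ by three basis vectors $o_1,o_2,o_3$. For $j=0,1$, let $\hat F_j$ act as $F_j$ on $\R^q$ and annihilate $o_1,o_2,o_3$. Define $\hat F_2$ by
\[
o_1\mapsto o_2,\quad o_2\mapsto\pi,\quad o_3\mapsto0,\quad u\mapsto(f^Tu)o_3\ \ (u\in\R^q).
\]
The \emph{value} of a word $j_1\cdots j_k$ over $\{0,1,2\}$ is $o_3^T\hat F_{j_k}\cdots\hat F_{j_1}o_1$. It equals $f^TF_w\pi$ if the word is $22w2$ with $w$ binary, and it is zero otherwise.

Write $\xi\in\R^{d/2}$ as ten blocks $\xi_1,\dots,\xi_{10}\in\R^{q+3}$. For a parameter $\lambda>0$, define a tapped delay line by
\begin{align*}
P\xi&=\lambda(0,\xi_1,\dots,\xi_9),\\
Q\xi&=\lambda(\hat F_0\xi_6+\hat F_1\xi_8+\hat F_2\xi_{10},0,\dots,0),\\
\iota&=\lambda(o_1,0,\dots,0),\qquad \ell(\xi)=\lambda o_3^T\xi_1 .
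\end{align*}
Let $U\xi=(\xi,-\xi)\in\R^d$ and $D=\frac12U^T$, so that $DU=I$ and $D\one=0$.

The state $\zeta$ of the network consists of three vectors $p,g,h\in\R^d$ and two further scalars $g_0,h_0$. We call its $3d+2=60q+182$ coordinates \emph{registers}. The means of $p,g,h$ are $\bar p,\bar g,\bar h$. Put
\begin{align*}
v&=(g,g_0,h),\qquad a(v)=\tfrac13(\bar g+g_0+\bar h),\\
Lv&=\ell(Dg)\one+4U\big[PDg+QD(g+h/\eta)+a(v)\iota\big].
\end{align*}
The matrix $L$ is $\lambda$ times a rational matrix computed from the instance. Choose a rational $\lambda>0$ with $\|L\|\le\mu$. The firing rules are, for $1\le k\le d$,
\begin{align}\label{eq:rules}
\begin{aligned}
p_k&\leftarrow-a(v)-(Lv)_k,\\
g_k&\leftarrow\tfrac14p_k+\tfrac14\bar p-\tfrac12g_0,\\
g_0&\leftarrow\tfrac12\bar p+\tfrac12\bar g,\\
h_0&\leftarrow\tfrac12\bar p-\tfrac12\bar h+2\eta g_0,\\
h_k&\leftarrow\tfrac12\bar p+\tfrac12h_0-\eta g_k .
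\end{aligned}
\end{align}
No rule reads its own register. The rules therefore define a rational matrix $N$ with zero diagonal.

The terms containing $L$ or $\eta$ are called \emph{minor}, and the others \emph{main}. In each rule, the moduli of the main coefficients are at least $\theta$ and sum to one. The moduli of the minor coefficients sum to at most $2\eta$.

\begin{lemma}\label{lem:zero}
The zero matrix is a limit of products of firings. In particular, $N-I$ is nonsingular.
\end{lemma}
\begin{proof}
Hold $p$ fixed and fire the other registers cyclically. Each of their rules has total weight at most $\frac12+2\eta<1$ outside $p$. They therefore converge to an equilibrium that depends linearly on $p$ alone. At this equilibrium $\bar g=\bar p/5$, $g_0=3\bar p/5$ and $\|v\|\le(1+4\eta)\|p\|$. Firing all of $p$ now multiplies $\|p\|$ by at most
\[
\tfrac13\big(\tfrac15+\tfrac35+1+4\eta\big)+\mu(1+4\eta)<1 .
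\]
So the closure of the set of products, which is a semigroup, contains a matrix whose powers tend to zero. A vector in $\ker(N-I)$ is fixed by all firings and must be zero.
\end{proof}

\subsection{Rounds}
Starting from an \emph{old} vector $v$, define \emph{new} values by
\begin{align}\label{eq:round}
\begin{aligned}
p^+&=-a(v)\one-Lv,\\
g_k^+&=\tfrac14p_k^++\tfrac14\bar p^+-\tfrac12g_0,\\
g_0^+&=\tfrac12\bar p^++\tfrac12\bar g^+,\\
h_k^+&=\tfrac34\bar p^+-\tfrac14\bar h+\eta(g_0^*-g_k^*).
\end{aligned}
\end{align}
Each starred symbol stands for the old or the new value. We allow three kinds of \emph{round}.
\begin{itemize}
\item \emph{Early}: all starred values are old. This is the result of firing in the order $p,h_0,h,g,g_0$.
\item \emph{Late}: all starred values are new. This is the result of firing in the order $p,g,g_0,h_0,h$.
\item \emph{Mixed}: $g_0^*$ is old and at least one $g_k^*$ is new.
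\end{itemize}
In each case $v^+=-Tv$, and we call $T$ a \emph{round matrix}.

Let $T^\circ$ be the corresponding matrix with $L$ replaced by zero. From \eqref{eq:round},
\begin{align}\label{eq:T}
\|T-T^\circ\|\le\mu,\qquad T^\circ_{ij}\ge\theta/2 .
\end{align}
For the second inequality, note that $a(v)$ has coefficients at least $\theta$. It enters the rows for $g$ with weight $\frac12$ and the other rows with weight $\frac34$, and $2\eta\le\theta/4$. In particular $T$ has positive entries.

Substituting $v=\one$ shows that $T^\circ$ is stochastic for early and late rounds. In a mixed round, the row of each $h_k$ with new $g_k^*$ has sum $1-2\eta$, and the other rows have sum one.

\begin{lemma}\label{lem:rounds}
For a rejecting instance, every product of round matrices has norm at most $(1+\mu)^2$. For an accepting instance, there is a periodic sequence of early and late rounds along which $a(T_n\cdots T_1\one)$ grows exponentially to $+\infty$.
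\end{lemma}
\begin{proof}
Consider first a sequence without mixed rounds. Put $b_n=1$ if round $n$ is early and $b_n=0$ if it is late, and put $b_0=0$. Let $V(n)=T_n\cdots T_1\one>0$ and $a_n=a(V(n))>0$.

By induction from \eqref{eq:round}, the $g$- and $h$-parts of $V(n)$ have the forms $\bar g(n)\one+U\xi(n)$ and $\bar h(n)\one+U\chi(n)$. Here $\xi(0)=\chi(0)=0$ and
\begin{align*}
\xi(n+1)&=P\xi(n)+Q\big(\xi(n)+\chi(n)/\eta\big)+a_n\iota,\\
\chi(n+1)&=\begin{cases}\eta\,\xi(n),&b_{n+1}=1,\\-\eta\,\xi(n+1),&b_{n+1}=0.\end{cases}
\end{align*}
The vector $\bar V(n)=(\bar g(n),g_0(n),\bar h(n))$ satisfies
\begin{align}\label{eq:means}
\bar V(n+1)=\bar T_{n+1}\bar V(n)+r_n\beta_{n+1},\quad r_n=\ell(\xi(n)).
\end{align}
The stochastic matrix $\bar T_{n+1}$ is the restriction of $T^\circ_{n+1}$ to blockwise constant vectors. The vector $\beta_{n+1}$ is $(\frac12,\frac34,\frac34)$ in an early round and $(\frac12,\frac34,\frac34+\frac\eta4)$ in a late round.

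Eliminating $\chi$, with $\xi(-1)=0$, gives
\[
\xi(n+1)=P\xi(n)+b_nQ\big(\xi(n-1)+\xi(n)\big)+a_n\iota .
\]
Put $e(n)=\xi_1(n+1)$ for $n\ge0$, and $e(n)=0$ for $n<0$. Then $\xi_i(n)=\lambda^{i-1}e(n-i)$ and $r_{n+1}=\lambda o_3^Te(n)$, and
\begin{align*}
e(n)=\lambda a_no_1+b_n\sum_{j=0}^2\lambda^{6+2j}\hat F_j\big[&e(n-6-2j)\\
&+e(n-7-2j)\big].
\end{align*}
Expand this recursion. It expresses $r_{n+1}$ as a sum over chains $0\le n_0<\dots<n_k=n$ such that, for $1\le i\le k$,
\[
b_{n_i}=1,\qquad n_i-n_{i-1}\in\{6+2j_i,\,7+2j_i\},
\]
with $j_i\in\{0,1,2\}$. A chain contributes $a_{n_0}$ times the value of the word $j_1\cdots j_k$, times a power of $\lambda$ determined by that word.

\emph{Accepting instance.} Let $f^TF_w\pi>0$ with $w=w_1\cdots w_l$. Choose $(b_n)_{n\ge1}$ periodic, so that the gaps between consecutive ones repeat the pattern $10,6+2w_1,\dots,6+2w_l$. These gaps are at least $6$, while the gaps in a chain are at most $11$. Hence $n_1,\dots,n_k$ are consecutive ones. A chain with nonzero value must therefore spell $22w2$, and such chains recur periodically.

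It follows that all $r_n\ge0$. Moreover, there are constants $c'>0$ and $n'\ge0$ with $r_n\ge c'a_{n-n'}$ along an arithmetic progression of $n$. By \eqref{eq:means}, the least entry $\nu_n$ of $\bar V(n)$ is nondecreasing. Since $a_n\ge\nu_n$, we have $\nu_{n+1}\ge(1+c'/2)\nu_{n-n'}$ along the progression. This proves exponential growth.

\emph{Rejecting instance.} All words have nonpositive value. Thus $r_n\le0$, and $\bar V(n)\le\one$ by \eqref{eq:means}. Also $4\xi(n+1)=DLV(n)$, so $\|\xi(n+1)\|\le\mu\|V(n)\|/4$. Induction gives $\|V(n)\|\le1+\mu$. As round matrices are positive, every product without mixed rounds has norm at most $1+\mu$.

If $T$ is mixed and $T'$ is any round matrix, then \eqref{eq:T} gives
\[
\|T'T\|\le1-2\eta\cdot\theta/2+3\mu=1-\mu .
\]
Cut a general product, in chronological order, into pieces consisting of a stretch without mixed rounds, one mixed round, and the next round. Each piece has norm at most $(1+\mu)(1-\mu)\le1$. What remains is a stretch without mixed rounds, possibly followed by one mixed round. Its norm is at most $(1+\mu)^2$.
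\end{proof}

\subsection{Arbitrary firing orders}
Consider any finite sequence of firings, one at each time $1,2,\dots$, with $\|\zeta(0)\|\le1$. Let $\Lambda$ be the largest modulus of a register during the sequence, and suppose that $\Lambda>2$.

For $s=\pm1$ and $0\le k\le5$, a number $y$ has \emph{sign $s$ at level $k$} if $sy>(1-c_k)\Lambda$. It then has that sign at all higher levels. It also has modulus greater than one, so it is not an initial value and was produced by a firing. We use the following fact repeatedly.
\begin{itemize}
\item[(F)] Suppose a firing produces sign $s$ at level $k\le4$. Then each main input, with coefficient $\omega$, has sign $s\,\mathrm{sgn}\,\omega$ at level $k+1$ when it is read.
\end{itemize}
Indeed, for main inputs $y_j$ with coefficients $\omega_j$,
\[
\sum_j|\omega_j|\big(\Lambda-s\,\mathrm{sgn}(\omega_j)y_j\big)<(c_k+2\eta)\Lambda\le\theta c_{k+1}\Lambda,
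\]
and all terms of the sum are nonnegative.

Call $v(\tau)$ \emph{saturated} if all its entries have the same sign at level $0$.

\begin{lemma}\label{lem:lock}
If $v(\tau)$ is saturated, then $v(\tau)=-Tv(\alpha)$ for some round matrix $T$ and some time $\alpha<\tau$.
\end{lemma}
\begin{proof}
By symmetry let the sign be positive. For each register $j$ of $v$, let $t_j$ be its last firing up to time $\tau$. Let $\sigma$ and $\sigma'$ be the least and the greatest of these times. From $\sigma$ to $\tau$, at least one register of $v$ is positive.

\emph{Step 1: the relevant firings of $p$ and $h_0$.} By (F), all of $p$ is positive at level $1$ at each $t_j$. The firings that produced these values read a vector $v$ with negative entries, so they precede $\sigma$. In particular, no register of $p$ fires between $\sigma$ and $\sigma'$.

At $t_{h_k}$ the register $h_0$ is positive at level $1$. The firing that produced this value read $p$ as positive and $h$ as negative, at level $2$. It therefore precedes all of $t_{h_1},\dots,t_{h_d}$, and so it is the same firing for every $k$. Call its time $t_*$.

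Consider the firings of $p$ that produced the values read at $\sigma$ or at $t_*$. Let $\alpha$ be the first of them and $\beta$ the last. At each of them all of $v$ is negative at level $3$. Hence $\beta<\sigma$, and $p$ is constant and positive from $\beta$ to $\sigma'$.

\emph{Step 2: no register of $v$ fires between $\alpha$ and $\beta$.} Let $p_l$ be the register fired at $\alpha$. It stays positive until $\sigma$ or until $t_*$, and $h_0$ stays positive from $t_*$ until $t_{h_1}>\beta$. So at every moment between $\alpha$ and $\beta$ we have $p_l>0$ or $h_0>0$.

Suppose some $h_k$, $k\ge1$, fires in this interval. Its last firing before $\beta$ produces a negative value at level $3$. By (F) it reads $p_l<0$ and $h_0<0$, which is impossible. Thus $h$ is constant and negative from $\alpha$ to $\beta$.

Suppose some $g_k$, $k\ge0$, fires in the interval. Its last firing before $\beta$ reads $p_l$ as negative at level $4$. This value of $p_l$ was produced after $\alpha$, by a firing that read $h$ as positive. This is again impossible.

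All the firings of $p$ singled out in Step 1 therefore read the same vector $v(\alpha)$. Take it as the old vector in \eqref{eq:round}. Then $p=p^+$ at $t_*$, and also from $\beta$ to $\sigma'$.

\emph{Step 3: identification of the round.} Since $p^+>0$, no firing of a register of $v$ between $\beta$ and $\sigma'$ produces a negative value at level $3$. Combine this with Step 2. If a register of $v$ is read as negative at level $3$ at a time in $(\alpha,\sigma']$, then it has not fired since $\alpha$. This applies to all of $h$ at $t_*$, and to $g_0$ at each $t_{g_k}$, $k\ge1$.

Consequently, every firing of $g_k$, $k\ge1$, in $(\alpha,\tau]$ reads $p^+$ and the old $g_0$, and produces $g_k^+$. Every firing of $g_0$ in $(\alpha,\tau]$ comes after all of $t_{g_1},\dots,t_{g_d}$, and produces $g_0^+$.

So the value $g_0^*$ read at $t_*$ is old or new, and the same holds for the value $g_k^*$ read at $t_{h_k}$. If $g_0$ has fired between $\alpha$ and $t_*$, then $t_{g_k}<t_*<t_{h_k}$ for all $k\ge1$, and all $g_k^*$ are new. Substituting the rule for $h_0$ into the rule for $h_k$ gives the last line of \eqref{eq:round}. The round is early, late or mixed.
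\end{proof}

\begin{lemma}\label{lem:bounded}
For a rejecting instance, every product of firings has norm at most $2$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence as above with $\Lambda>2$. The vector $v(0)$ is not saturated. By repeated use of Lemma~\ref{lem:lock}, each $v(\tau)$ equals $\pm T_n\cdots T_1v'$, where $n\ge0$ and $v'$ is an unsaturated vector occurring in the sequence.

For each $s=\pm1$, some entry of $sv'$ is at most $(1-c_0)\Lambda$. Hence $|\psi v'|\le(1-\kappa)\Lambda$ for every row $\psi$ with entries at least $\theta/2$ and sum at most one. Apply this to $a$ if $n=0$, and to the rows of $T_1^\circ$ if $n\ge1$. By \eqref{eq:T} and Lemma~\ref{lem:rounds}, every value produced by a firing of $p$ has modulus at most
\[
(1+\mu)^3(1-\kappa+\mu)\Lambda\le e^{4\mu-\kappa}\Lambda=:\Lambda' .
\]
Since $\Lambda'\ge1$, the initial values obey this bound too. Induction on the firings in \eqref{eq:rules} now bounds $g,g_0$ by $\Lambda'$, and $h,h_0$ by $(1+4\eta)\Lambda'$. Therefore $\Lambda\le e^{4\eta+4\mu-\kappa}\Lambda<\Lambda$, a contradiction.
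\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\begin{proof}
\emph{The class $\mathcal A_m$.} Take $M=N-I$, which is nonsingular by Lemma~\ref{lem:zero}. For a rejecting instance, Lemmas~\ref{lem:zero} and \ref{lem:bounded} give the hypotheses of part 1) of Proposition~\ref{prop:A}. For an accepting instance, Lemma~\ref{lem:rounds} gives a periodic firing sequence with exponential growth. The product over one period has spectral radius greater than one, so part 2) applies. Thus $M\in\mathcal A_{3d+2}$ exactly for rejecting instances.

\emph{The class $\mathcal S_m$.} Let $\zeta^0$ be the state with $p=0$, $h_0=0$ and $v=-\one$. Put $\varphi(\zeta)=a(v)/2$, so that $\varphi(\zeta^0)=-\frac12$. For a rejecting instance, $\varphi(W\zeta^0)\le1$ for every product $W$ of firings, by Lemma~\ref{lem:bounded}. For an accepting instance, a large odd number of the rounds in Lemma~\ref{lem:rounds} gives $\varphi(W\zeta^0)>1$.

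Define a larger network with registers $(\omega,z_1,z_2)$, where $\omega\in\R^{3d+2}$. Write $\zeta=\omega+z_2\zeta^0$, and use the rules
\begin{align*}
\omega_i&\leftarrow(N\zeta)_i-z_2\zeta^0_i,\\
z_1&\leftarrow2z_2-\varphi(\zeta),\qquad z_2\leftarrow z_1 .
\end{align*}
They define a rational matrix $\hat N$ with zero diagonal. Put $M=\hat N-I$. We describe states by $(\zeta,z_1,z_2)$. Firing $\omega_i$ fires $\zeta_i$ as in \eqref{eq:rules}. A change of $z_2$ by $\delta$ adds $\delta\zeta^0$ to $\zeta$. A state fixed by all firings has $\zeta=0$ and $z_1=2z_2=2z_1$, so $M$ is nonsingular.

Suppose the instance is rejecting. Let $\mathcal Y$ be the closed convex hull of all states $W\zeta^0$, and let
\[
\mathcal C=\{(\zeta,z_1,z_2):\ z_1\ge z_2\ge1,\ \zeta\in z_2\mathcal Y\}.
\]
This set is nonempty, closed and convex, and it does not contain $0$. Firing $\omega_i$ preserves it by the definition of $\mathcal Y$. Firing $z_1$ preserves it because $\varphi(\zeta)\le z_2$. Firing $z_2$ preserves it because $\zeta+(z_1-z_2)\zeta^0\in z_1\mathcal Y$. By convexity all of $\mathcal G(M)$ preserves $\mathcal C$. Hence no element of $\mathcal G(M)$ has spectral radius less than one.

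Suppose the instance is accepting. By Lemma~\ref{lem:zero}, the closure of $\mathcal G(M)$ contains the rank-one map
\[
\Pi(\zeta,z_1,z_2)=(0,2z_2,z_2).
\]
Start from $(0,2,1)$ and fire $z_1,z_2$ alternately. Then $\zeta=(z_2-1)\zeta^0$, and $z_2$ at least doubles with each pair of firings. When $z_2$ is large, apply a product $W$ with $\varphi(W\zeta^0)>1$. This makes $\Delta=\varphi(\zeta)-z_2$ positive.

Now fire $z_1,z_2$ alternately again. Each pair lowers $z_2$ by $\Delta$ and replaces $\Delta$ by $\frac52\Delta$, so $z_2$ eventually becomes nonpositive. Replace the first firing at which this happens by the relaxation step that gives $z_2=0$. The resulting product $W'$ satisfies $\Pi W'\Pi=0$. So $0$ lies in the closure of $\mathcal G(M)$. By Proposition~\ref{prop:S}, $M\in\mathcal S_{3d+4}$ exactly for accepting instances.

Both matrices are computable from the instance, and $3d+4=60q+184$. Replacing $M$ by $\mathrm{diag}(M,-I)$ preserves all the properties of $\mathcal G(M)$ used above. Theorem~\ref{thm:pfa} completes the proof.
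\end{proof}

\begin{remark}
The proof has the following consequences for the same values of $m$.
\begin{itemize}
\item Both questions are already undecidable for the driftless plant \eqref{eq:fast}. In particular, the time-varying form of D-stability is undecidable: no algorithm tests whether \eqref{eq:fast} is exponentially stable for all gains that are bounded above and away from zero.
\item It is undecidable whether the continuous-time switched system with the rank-one modes $ME_1,\dots,ME_m$ has uniformly bounded transition matrices.
\item Letting the gain depend on the state does not remove the difficulty. Every solution of \eqref{eq:row} that starts in $\mathcal C$ stays there, however its nonnegative gain is generated. So it is undecidable whether each initial state of \eqref{eq:fast} can be driven to zero by some gain.
\item Neither class can be described by a first-order formula in polynomial inequalities with rational coefficients. This excludes tests by minors or by finitely many matrix inequalities. The length of the shortest product in Proposition~\ref{prop:S}(c) has no computable bound. Otherwise quantifier elimination would decide membership.
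\end{itemize}
\end{remark}

\subsection{A class with a simple exact test}
We say that stations $i\ne j$ form a \emph{rotating pair} if
\begin{align}\label{eq:pair}
m_{ij}m_{ji}<-|m_{ii}m_{jj}| .
\end{align}

\begin{theorem}\label{thm:pair}
Let $M$ be irreducible and have a rotating pair.
\begin{enumerate}
\item Suppose $M$ has a negative diagonal entry. Let $(A,B,C)$ be controllable and observable with $CB=M$, and let $\bar k,\gamma>0$. Then some smooth periodic gain with $k_i(t)\ge\bar k$ makes all solutions of \eqref{eq:plant} $O(e^{-\gamma t})$.
\item If $M$ is nonsingular, then $M\in\mathcal S_m$ if and only if $M$ has a negative diagonal entry.
\end{enumerate}
\end{theorem}
\begin{proof}
1) It suffices to show that $0\in\mathcal T$. Multiplying by $e^{\bar A}$ and using Lemma~\ref{lem:pulse} then gives arbitrarily small monodromy matrices at a fixed period.

By \eqref{eq:pair}, the principal minor of $M$ on $\{i,j\}$ is positive. Hence $\R^n$ is the direct sum of the plane spanned by $B_i,B_j$ and the space $\ker C_i\cap\ker C_j$. The matrix $G=(I+s_iB_iC_i)(I+s_jB_jC_j)$ is the identity on the second summand. For admissible $s_i,s_j$, its restriction $G_0$ to the plane satisfies $\det G_0\ge0$ and
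\[
\det(I+G_0)=(2+s_im_{ii})(2+s_jm_{jj})+s_is_jm_{ij}m_{ji}.
\]
The infimum of $2/s+m_{ii}$ over admissible $s>0$ is $|m_{ii}|$. By \eqref{eq:pair}, we can therefore make this determinant negative. The eigenvalues of $G_0$ then satisfy $\lambda_1<-1<\lambda_2\le0$.

Let $H\in\mathcal T$ have the least possible rank $r$. A negative diagonal entry supplies a singular generator of $\mathcal T$, so $r\le n-1$. Suppose $r\ge1$. Write $\wedge^rH=uw$ with a nonzero column $u$ and a nonzero row $w$. For $X\in\mathcal T$,
\[
\wedge^r(HXH)=J(X)\,uw,\qquad J(X)=w(\wedge^rX)u .
\]
By minimality of $r$, the function $J$ never vanishes. Since $\mathcal T$ is connected, $J$ has constant sign.

The matrix $\wedge^rG$ is diagonalizable and has $\lambda_1$ as an eigenvalue. Its other eigenvalues lie in $\{1,\lambda_2,\lambda_1\lambda_2\}$ and have smaller modulus. So $\lambda_1^{-l}\wedge^rG^l$ tends to a matrix $Z\ne0$ as $l\to\infty$. By Lemma~\ref{lem:irr}, there are $X_1,X_2\in\mathcal T$ with $w(\wedge^rX_1)Z(\wedge^rX_2)u\ne0$. Then $J(X_1G^lX_2)$ alternates in sign for large $l$. This contradiction gives $r=0$.

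2) If no diagonal entry is negative, then $\mathrm{tr}(MK(t))\ge0$. By Liouville's formula, \eqref{eq:fast} is then not asymptotically stable. Otherwise apply part 1) to $(0,M,I)$ and use Proposition~\ref{prop:S}.
\end{proof}

\section{Discussions and comparisons with other solutions}\label{sec:disc}
\subsection{Constant gains and the H-matrix condition}
As noted in \cite{sun}, the H-matrix condition also permits a constant gain. Theorem~\ref{thm:pair} covers matrices for which time variation is necessary. For example,
\[
M=\begin{bmatrix}-1&-2&0\\1&-1&2\\0&2&-1\end{bmatrix}
\]
has $\det(-M)=-1$, so $MK$ has a positive eigenvalue for every constant positive diagonal $K$. Yet $M$ is irreducible and its first two stations form a rotating pair. Hence $M\in\mathcal S_3$.

The class in Theorem~\ref{thm:pair} is large. Let $M$ have independent standard Gaussian entries, and choose $t$ with $\Pr(|m_{11}|>t)\le1/64$. Except with probability at most $2^m64^{-m/2}=4^{-m}$, at least half of the diagonal entries have modulus at most $t$. Given such a diagonal, the pairs among those stations are rotating independently, each with probability bounded below by a positive constant. Almost surely $M$ is irreducible and nonsingular. Therefore
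\[
\Pr(M\in\mathcal S_m)=1-2^{-m}-O(4^{-m}).
\]
By the determinant condition, a constant positive gain stabilizes \eqref{eq:fast} with probability at most $1/2$.

\subsection{Matrix products and asynchronous systems}
The use of an automaton to decide the growth of matrix products is due to \cite{bt}. There the two matrices are arbitrary and update the whole state at once. Here each station updates one coordinate by one fixed rule, and every order of updates is available. Lemmas~\ref{lem:rounds}--\ref{lem:bounded} bridge this gap. The sign pattern of \eqref{eq:rules} is a linear analogue of the handshakes used in asynchronous circuits \cite{muller}. The role of exterior powers in lower spectral radius problems, used in Theorem~\ref{thm:pair}, is studied in \cite{bochi}.

The results have three limits. Theorem~\ref{thm:main} concerns gains of a prescribed sign, as in \cite{sun}, and makes no claim about gains of arbitrary sign. It does not settle the variant of $\mathcal A_m$ in which the ratios of the gains are unrestricted. Finally, the bound $60q+184$ is not optimized, and the least undecidable dimension is not determined.

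\section{Conclusion}\label{sec:concl}
For minimum-phase plants with nonsingular $CB$ and sufficiently many scalar stations, the Hurwitz H-matrix condition has no decidable exact replacement. This holds for the existence of a positive stabilizing diagonal gain. It also holds for stabilization by all large positive gains with bounded ratios. Computable exact tests must therefore restrict the dimension or the structure of $CB$. Irreducible matrices with a rotating pair form one such class, and it contains almost all large Gaussian matrices.

\end{document}
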